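# An Elementary Proof of the Steady State Theorem for Master-Slave Tasking on Heterogeneous Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we revisit a theorem of Banino, Beaumont, Carter, Ferrante, Legrand, and Robert on scheduling identical, independent tasks. In the full overlap, single-port model with rational costs, the best throughput of a platform graph is the value of a linear program, and a periodic schedule attaining it can be built in polynomial time. The original proof calls on a weighted edge coloring algorithm. We replace that algorithm by a short recursion, which rests on one fact: a bipartite multigraph of maximum degree two splits into two matchings. A single starting rule then takes the place of the initialization and clean-up phases. The proof covers cycles, multiple paths, several masters, and nonpreemptive operations, and it yields asymptotic optimality among all schedules. The only result used without proof is that linear programs can be solved in polynomial time.

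**Index Terms**—Scheduling, heterogeneous platforms, steady state, single-port model, edge coloring.

## 1 INTRODUCTION

In this paper, we study a network of processors in which some nodes, the masters, own an unlimited supply of identical tasks. Any node may compute a task or pass it to a neighbor, and speeds vary from node to node and from link to link. A node can send one task, receive another, and compute a third at the same time. Banino et al. [1] showed that a linear program gives the best long-run throughput of such a platform.

The program constrains average rates only. The difficulty is to turn these rates into a schedule in which ports are never shared, operations are never interrupted, and tasks arrive before they are needed. Moreover, the period may be exponentially long, so a polynomial algorithm cannot list the operations one by one.

We prove Theorem 1 of [1] together with the statements that give it its scheduling content: polynomial-time reconstruction, the extension to several masters, and asymptotic optimality [1, Sections 2.3 and 5.1]. As in [1], transfers are grouped into matchings. The simplifications are the following:

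- **Finding the matchings.** The usual proof of the weighted coloring theorem pads the graph until all loads are equal, obtains a perfect matching from Hall's theorem, computes it by augmenting paths, subtracts it, and repeats. We need no padding, no existence theorem for matchings, and no matching algorithm. We solve the problem at half scale, duplicate the answer, and insert each missing arc by rearranging two matchings.
- **Starting and stopping.** Processors are numbered along the flow of tasks, and processor $i$ starts in period $i$. No separate schedule is needed to fill or drain the buffers.

The ingredients are known. The exchange between two matchings is König's [2], and the halving recursion is borrowed from Sanders and Steurer [3]. Our contribution is to combine them into a short proof of the whole scheduling theorem, including its running time.

Section 2 states and proves the theorem. Section 3 derives asymptotic optimality and examines the cost and the limits of the simplification. We discuss earlier work in Section 4 and conclude in Section 5.

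## 2 OPTIMAL STEADY STATE ON AN ARBITRARY PLATFORM

### 2.1 Architectural Model

A platform $G$ has $p$ processors $P_1,\dots,P_p$ and $m$ arcs. Processor $P_i$ computes a task in time $w_i$, a positive rational or $+\infty$. Moving a task along the arc $(i,j)$ takes a positive rational time $c_{ij}$. A bidirectional link is a pair of opposite arcs, whose costs may differ. One or more processors are masters and hold infinitely many tasks. The others start with none. As in [1], buffer sizes are not constrained and results need not be sent back.

Each processor has a computing unit, a *send port*, and a *receive port*. These work independently, and each handles one operation at a time. A transfer along $(i,j)$ occupies the send port of $P_i$ and the receive port of $P_j$. Operations cannot be interrupted, and a task must have fully arrived before it is computed or forwarded. This is the base model of [1].

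Whether a link may be used in both directions at once will not matter: our upper bound allows it, and our schedule never does it. Throughout, "polynomial" refers to the size of $G$ with its costs written in binary.

### 2.2 Steady State Operation

Let $y_i$ be the number of tasks computed by $P_i$ per time unit, and let $x_{ij}$ be the number sent along $(i,j)$. We write $\rho$ for the maximum of $\sum_i y_i$ over all $x,y\ge 0$ such that

$$y_i\le 1/w_i \qquad\text{for all } i, \tag{1}$$

$$\sum_j c_{ij}x_{ij}\le 1,\qquad \sum_j c_{ji}x_{ji}\le 1 \qquad\text{for all } i, \tag{2}$$

$$\sum_j x_{ji}=y_i+\sum_j x_{ij} \qquad\text{if } P_i \text{ is not a master}, \tag{3}$$

$$\sum_j x_{ji}=0 \qquad\text{if } P_i \text{ is a master}. \tag{4}$$

This is the program MSSG($G$) of [1], whose variables are the time fractions $\alpha_i=w_iy_i$ and $s_{ij}=r_{ji}=c_{ij}x_{ij}$. That program also requires $s_{ij}+s_{ji}\le 1$ on each link. Lemma 2 gives an optimum that uses each link in at most one direction, and so satisfies this requirement by (2). Hence both programs have the value $\rho$.

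The program is feasible (take $x=y=0$) and bounded. We use the standard fact that such a program, with rational data, has a rational optimal solution that can be computed in polynomial time [4].

### 2.3 Solution

#### 2.3.1 Optimal Throughput

**Theorem 1.** *Let $G$ be any platform as in Section 2.1.*

1. *No schedule, periodic or not, completes more than $\rho K$ tasks within $K$ time units.*
2. *One can compute in polynomial time a positive integer $T$ and a description of a schedule that, from time $(p-1)T$ on, is periodic with period $T$ and completes exactly $\rho T$ tasks per period.*

The first part follows from the averaging argument of [1].

**Lemma 1.** *If a schedule completes $n$ tasks by time $K>0$, then (1)–(4) have a nonnegative solution of value $n/K$.*

**Proof.** For each of the $n$ tasks, keep its computation and the transfers made after its last stay at a master. Discard all other operations. Let $Ky_i$ and $Kx_{ij}$ count the kept computations on $P_i$ and the kept transfers along $(i,j)$.

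Kept operations lie in $[0,K]$ and do not overlap on any computing unit or port, which gives (1) and (2). At a nonmaster, pair each kept arrival with the next operation on the same task. This is a bijection onto the kept computations and sends of that processor, which gives (3). No kept transfer enters a master, which gives (4). ∎

#### 2.3.2 Building the Schedule

We first order the processors.

**Lemma 2.** *One can compute in polynomial time a rational optimal solution and a numbering of the processors such that $x_{ij}>0$ implies $i<j$.*

**Proof.** Solve the program. While the arcs with $x_{ij}>0$ contain a directed cycle, subtract the least rate on that cycle from all its arcs. This preserves (1)–(4) and the objective. Each round sets a positive rate to zero, so there are at most $m$ rounds. Rates only decrease and keep their original common denominator, so their size stays polynomial. Number the processors in a topological order of the remaining arcs. ∎

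Next, we group the transfers. View each arc $(i,j)$ as an edge joining the send port of $P_i$ to the receive port of $P_j$. The resulting graph on the ports is bipartite. A *matching* is a set of arcs, possibly empty, no two of which share a port.

**Lemma 3.** *Let $N$ and $n_{ij}$, for each arc $(i,j)$, be nonnegative integers such that*

$$\sum_j n_{ij}\le N\quad\text{and}\quad\sum_j n_{ji}\le N\qquad\text{for all } i.$$

*There are $N$ matchings, repetitions allowed, such that each arc $e$ lies in exactly $n_e$ of them. With $b=\lceil\log_2(N+1)\rceil$, they can be computed in time polynomial in $p$, $m$, and $b$, as a list of at most $(2m+1)b$ matchings with multiplicities.*

**Proof.** If $N=0$, take the empty list. Otherwise, the numbers $\lfloor n_e/2\rfloor$ satisfy the hypothesis for $\lfloor N/2\rfloor$, because their sum at any port is an integer at most $N/2$. Solve this instance recursively, double every multiplicity, and add one empty matching if $N$ is odd. We now have $N$ matchings, and we lack only one copy of each arc $e$ with $n_e$ odd.

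Insert these arcs one at a time. While $e=(i,j)$ is missing, each of its two ports is used at most $N-1$ times. Hence some matching $M$ leaves the send port of $P_i$ free, and some matching $M'$ leaves the receive port of $P_j$ free. If $M$ leaves both free, add $e$ to $M$. Otherwise $M\ne M'$, and we pool the arcs of $M$, the arcs of $M'$, and $e$, keeping repeated arcs. Every port has degree at most two in this bipartite multigraph, so its components are paths and even cycles (a repeated arc forms a cycle of length two). Deal the edges of each component alternately into two matchings, and let these replace $M$ and $M'$. In both cases, $e$ gains one occurrence and all other counts are unchanged.

On the list, an insertion scans the entries, lowers at most two multiplicities by one, and appends at most two entries. Entries of multiplicity zero are deleted. Each of the $b$ levels of the recursion makes at most $m$ insertions, and therefore adds at most $2m+1$ entries. Multiplicities have at most $b$ bits. The bounds on size and time follow. ∎

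**Proof of Theorem 1.** Part 1 follows from Lemma 1. For Part 2, take the solution and the numbering of Lemma 2. Let $N$ be the least common denominator of all the numbers $c_{ij}x_{ij}$ and $y_i$. Let $L$ be the least common multiple of the numerators of the $c_{ij}$, so that every $L/c_{ij}$ is an integer. Put $T=NL$.

*The pattern of one period.* By (2), Lemma 3 applies to $n_{ij}=Nc_{ij}x_{ij}$. Cut a period into $N$ slots of length $L$, and assign the $N$ matchings to the slots in list order. During a slot, each arc $(i,j)$ of its matching carries $L/c_{ij}$ whole tasks, one after another. No port is shared, and over the period this arc carries

$$n_{ij}\,L/c_{ij}=Tx_{ij}$$

tasks. Meanwhile, $P_i$ computes $Ty_i$ tasks consecutively from the beginning of the period. This number is an integer, and the computations fit in the period by (1).

*The starting rule.* Number the periods $1,2,\dots$. Processor $P_i$ performs its sends and computations of the pattern in periods $i,i+1,\dots$, and none before. It accepts incoming tasks at all times.

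We check that a nonmaster $P_i$ has the tasks it needs. Its $k$th active period is period $i+k-1$, in which it uses

$$T\Big(y_i+\sum_j x_{ij}\Big)=\sum_j Tx_{ji}$$

tasks, by (3). Let it use the $Tx_{ji}$ tasks that each $P_j$ sends it during the $k$th active period of $P_j$. If $x_{ji}>0$, then $j<i$, so these tasks arrived in the earlier period $j+k-1$. Different values of $k$ use different tasks. The schedule is therefore valid.

From period $p$ on, all processors are active, and each period completes $\sum_i Ty_i=\rho T$ tasks. The schedule is specified by the numbering, the list of matchings, and the integers $L$ and $Ty_i$. Since $N$ and $L$ have polynomially many bits, all of these are computed in polynomial time. ∎

### 2.4 Example

We use the four-processor example of [1, Section 2.4], with its original labels. The master is $P_1$, and $(w_1,w_2,w_3,w_4)=(1,3,4,6)$. The optimum uses the arcs $12,13,34,42$, of costs $2,1,3,3$, and keeps every processor computing, so $\rho=7/4$. Here $N=12$ and $L=6$.

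Write $U=\{13,34,42\}$, $V=\{12,34\}$, and $W=\{34\}$. One run of Lemma 3 is as follows.

| Slots | $(n_{12},n_{13},n_{34},n_{42})$ | Matchings |
|---|---|---|
| 1 | $(0,0,1,0)$ | $W$ |
| 3 | $(1,1,3,1)$ | $U,\ V,\ W$ |
| 6 | $(2,3,6,3)$ | $3U,\ 2V,\ W$ |
| 12 | $(4,7,12,6)$ | $6U,\ 4V,\ W,\ \{13,34\}$ |

To see an exchange, suppose that the second level has reached $\{13,34\}$, $\{34,42\}$, $\{34\}$, with arc $12$ still missing. We may choose $M=\{34,42\}$ and $M'=\{13,34\}$. The pool consists of the path $13,12,42$ and two copies of $34$. Dealing alternately gives $U$ and $V$.

The processors start in the order $P_1,P_3,P_4,P_2$. Once all are active, they complete 126 tasks in each period of length 72.

## 3 COMPLEXITY RESULTS

### 3.1 Asymptotic Optimality

Let $\mathrm{opt}(K)$ be the largest number of tasks that any schedule completes by time $K$. Let $\mathrm{steady}(K)$ be the number completed by the schedule of Theorem 1.

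**Proposition 1.** *For every platform as in Section 2.1 and every $K>0$,*

$$\rho\,(K-pT)\le \mathrm{steady}(K)\le \mathrm{opt}(K)\le\rho K.$$

*In particular, if $\rho>0$, then $\mathrm{steady}(K)/\mathrm{opt}(K)\to1$ as $K\to\infty$.*

**Proof.** At least $\lfloor K/T\rfloor-(p-1)\ge K/T-p$ periods numbered $p$ or higher have ended by time $K$, and each completes $\rho T$ tasks. The last inequality is Part 1 of Theorem 1. ∎

For a finite run, stop every processor after its $k$th active period. By the proof of Theorem 1, exactly $k\rho T$ tasks are completed by time $(k+p-1)T$, and no task remains at a nonmaster.

### 3.2 Cost and Limits of the Simplification

The short proof does not optimize the polynomial bounds. The coloring algorithm cited in [1] runs in $O(m^2)$ steps, whereas the size and running time in Lemma 3 also depend on $\log N$. In addition, the factor $L$, which keeps transfers whole, may make the period longer than necessary. In the example, it is 72 rather than 12. Neither point affects the throughput, the polynomial complexity, or the asymptotic optimality.

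One might hope to dispense with Lemma 3 altogether. However, the theorem contains Egerváry's theorem that the assignment linear program has an integral optimum [5], which is equivalent to the Birkhoff–von Neumann theorem. Every proof must therefore establish at least that much about matchings.

**Proposition 2.** *Theorem 1 implies the following. If $a$ is an $n\times n$ matrix of positive rationals and $s$ is doubly stochastic, then $\sum_{i,j}a_{ij}s_{ij}\le\mu$, where $\mu$ is the maximum of $\sum_i a_{i\pi(i)}$ over all permutations $\pi$.*

**Proof.** Take $n$ masters that cannot compute, and $n$ other processors with computing time $1/\max_{i,j}a_{ij}$. Join the $i$th master to the $j$th nonmaster by an arc of cost $1/a_{ij}$. The rates $x_{ij}=a_{ij}s_{ij}$ and $y_j=\sum_i x_{ij}$ are feasible, so $\sum_{i,j}a_{ij}s_{ij}\le\rho$.

In any schedule, the transfers in progress form a matching, so together they advance at a rate of at most $\mu$ tasks per time unit. Every computed task has crossed an arc. Hence no schedule has throughput above $\mu$, and Part 2 of Theorem 1 gives $\rho\le\mu$. ∎

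## 4 RELATED PROBLEMS

We group the closest earlier work under three headings.

**Steady state scheduling.** The model, the linear program, the averaging bound, and the bipartite graph of ports all come from [1]. In Lemma 1, we discard unfinished tasks so that conservation holds exactly. Lemma 2 is the usual cancellation of flow cycles, which [1] applies to cycles of length two. Delaying a processor according to its position in the flow is a standard pipelining idea; see the overview of Beaumont et al. [6]. Related constructions turn fluid solutions into job shop schedules [7], most recently through the period shifts of Zheng et al. [8]. There, each operation occupies a single machine, so no pairs of ports have to be synchronized.

**Decomposition by extracting matchings.** The reconstruction in [1] relies on the weighted edge coloring algorithm of [9, Chapter 20]. The same problem arises in preemptive open shop scheduling, where it was solved by Gonzalez and Sahni [10]. Recent expositions are [11] for the open shop and [12] for doubly stochastic matrices. These proofs repeatedly extract a matching that covers every port of maximum load, so they must show that one exists and explain how to find it. The polyhedral alternative needs a description of the vertices of the matching polytope and an algorithmic form of Carathéodory's theorem. In Lemma 3, the only object to be found is a slot in which a given port is idle, and it exists by counting.

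**Edge coloring of multigraphs.** The insertion step of Lemma 3 is König's two-color exchange [2]. Used alone, it takes $\sum_e n_e$ insertions, which can be exponential in our input size. The running time of Alon's simple algorithm [13] is also measured in edges counted with multiplicity. Gabow and Kariv [14] color bipartite multigraphs in time polynomial in the bit length of the multiplicities. The scheme of halving the multiplicities, doubling a coloring, and completing it is the one Sanders and Steurer [3] use to approximate the chromatic index of general multigraphs. In the bipartite case, König's exchange completes the coloring with no extra color. We claim no novelty for the statement of Lemma 3 or for either device.

## 5 CONCLUSION

In this paper, we have given an elementary proof that the steady state linear program determines the optimal throughput in the full overlap, single-port model, and that an asymptotically optimal periodic schedule can be built in polynomial time. Beyond solving the program, the construction uses cycle cancellation, halving, and alternation along paths and even cycles.

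We have not revisited the other parts of [1], namely the closed formula for trees, the results on spanning trees, and the alternative operating models. Two directions remain:

- It would be interesting to find an equally short construction whose number of matchings does not depend on the costs.
- When sending and receiving share a single port, the graph of ports may contain odd cycles. The exchange in Lemma 3 then fails, and a different argument is needed.
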